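# A Minimax Dichotomy for Autoregressive Models of Smooth Risk Measures under Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregression for expected shortfall is usually fitted together with one for the quantile, because expected shortfall is not elicitable. We ask whether this limitation belongs to loss minimization or to every estimator. We consider bounded stationary time series whose conditional densities are smooth, positive and Lipschitz in the past, with weight $e^{-\lambda j}$ on lag $j$. An arbitrary smooth, nondegenerate, vector-valued functional of the conditional law follows a linear recursion. When the constant bounding this class is large enough, only two minimax rates occur. If the connected components of the functional's level sets are convex, the rate is $T^{-1/2}$. Otherwise it is $\exp\{-4\sqrt{\lambda\log T}\}$ up to powers of $\log T$, which is slower than every power of $T$. For expected shortfall, finitely many auxiliary recursions of this kind restore the rate $T^{-1/2}$ if and only if they locally determine the quantile at the same level. When the auxiliary functionals are moments or other quantiles, the obstruction is present at every interior process, and it limits confidence intervals and backtests.

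## 1 Introduction

Expected shortfall (ES) is the regulatory measure of market risk, and its dynamics are a central subject of financial econometrics. If a continuously distributed return $Y_t$ has conditional $\tau$-quantile $q_t$ given the past $\mathcal H_t$, its conditional ES is
$$e_t=\mathbb E(Y_t\mid Y_t\le q_t,\mathcal H_t).$$
In the spirit of Engle and Manganelli (2004), Cai, Tan and He (2026) let $e_t$ follow its own linear recursion. They also assume a recursion for $q_t$ and fit it first. Building on Barendse (2020), they obtain a root-$T$ normal estimator of the ES coefficients when the first-stage error is $o(T^{-1/4})$. The models of Patton, Ziegel and Chen (2019) and Taylor (2019) specify the quantile as well.

The usual reason for the second recursion is elicitability. A functional that minimizes an expected loss has convex level sets (Osband, 1985). ES does not have them (Weber, 2006; Gneiting, 2011), whereas the pair of quantile and ES is elicitable (Fissler and Ziegel, 2016). Dimitriadis, Fissler and Ziegel (2024) carry this obstruction over to M-estimation, and Frongillo and Kash (2021) count the auxiliary quantities that a loss requires. Related obstructions concern multicalibration (Noarov and Roth, 2023) and single-observation backtest statistics (see Wang and Yu, 2026).

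These results restrict particular procedures, and other procedures can escape them. The sample ES is root-$T$ consistent. So is the ES regression estimator of Li, Zhang and He (2026), which needs no parametric quantile model. It uses a covariate of fixed dimension and an initial estimator with error $o(T^{-1/4})$. In an autoregression, however, the covariate is the entire past.

This manuscript addresses three questions:

(i) For which risk measures does a finite-dimensional recursion yield a parametric rate?

(ii) What is the best possible rate for the others?

(iii) Could something other than the quantile, such as the mean and variance, serve as the companion of ES?

We answer them for smooth functionals of bounded series with smooth positive conditional densities and geometrically fading Lipschitz memory. First, Theorem 1 shows that convexity of the components of the level sets is necessary and sufficient for any estimator to attain a polynomial rate. All other functionals share the rate $\exp\{-4\sqrt{\lambda\log T}\}$, up to logarithmic factors. Second, Theorem 2 shows that auxiliary recursions for ES either determine the quantile locally or leave this rate unchanged. In this sense the quantile equation of Cai, Tan and He cannot be dispensed with. Third, Theorem 3 shows that for the usual auxiliary functionals the difficulty arises at every interior process. The optimal rate is attained by a second-order estimator. Two-step estimation with a predictable first stage cannot attain it (Proposition 4.1).

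Several ingredients have precedents. Lower bounds from fine random perturbations appear in Ritov and Bickel (1990) and Robins and Ritov (1997). Second-order corrections and the use of close pairs of covariates appear in Robins et al. (2008), and in Shen et al. (2020) for variance estimation. Rates of the form $\exp(-c\sqrt{\log T})$ are known for nonparametric regression on an infinite-dimensional covariate (Mas, 2012; see also Hong and Linton, 2020). To our knowledge, neither the classification of functionals nor the rate for a finite-dimensional autoregression was known.

Section 2 describes the model and Section 3 constructs the estimators. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the supplementary material that follows.

## 2 An Autoregressive Model for a General Risk Functional

Returns are rescaled to $[0,1]$. The history at time $t$ is $X_t=(Y_{t-1},Y_{t-2},\dots)\in\mathcal X=[0,1]^{\mathbb N}$. Fix $\rho=e^{-\lambda}\in(0,1)$ and put
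$$d(x,x')=\sum_{j\ge1}\rho^j|x_j-x'_j|.$$
For $g\in C^3[0,1]$, let $\|g\|=\max_{0\le i\le3}\sup|g^{(i)}|$ and $\|g\|_+=\max\{\|g\|,\operatorname{Lip}(g''')\}$. Let $\mathcal D$ be the set of positive probability densities in $C^3[0,1]$. Its tangent space is $\mathbb B=\{g\in C^3[0,1]:\int g=0\}$. The set
$$\mathcal F_K=\{f\in\mathcal D: f\ge1/K,\ \|f\|_+\le K\}$$
is convex, and it is compact for $\|\cdot\|$.

A kernel $\mathbf f=(f_x)_{x\in\mathcal X}$ gives the density of $Y_t$ when $X_t=x$. We work with
$$\mathcal K_K=\{\mathbf f: f_x\in\mathcal F_K,\ \|f_x-f_{x'}\|\le K\,d(x,x')\text{ for all }x,x'\}.$$
Each such kernel has a unique stationary process (Lemma S1). We write $P_{\mathbf f}$ for the law of its observed segment $Y_1,\dots,Y_T$.

Call $\Gamma:\mathcal D\to\mathbb R^k$ **regular** if the following hold.

- **(R1)** It is four times continuously Fréchet differentiable.
- **(R2)** The derivative $D\Gamma(f):\mathbb B\to\mathbb R^k$ is onto for every $f$.
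- **(R3)** Locally uniformly in $f$, $|D\Gamma(f)g|\le C\int|g|$.

Condition (R2) excludes redundant components, and (R3) asks for a bounded influence function. We use the maximum norm on $\mathbb R^k$.

Each component of $\Gamma(f_{X_t})$ is assumed to follow, with its own coefficients, a recursion
$$\gamma_t=\omega+\sum_{j=1}^{l_1}a_j\gamma_{t-j}+\sum_{j=1}^{l_2}b_j^\top h(Y_{t-j}).\tag{2.1}$$
The orders are fixed. The known vector $h$ is Lipschitz, and its components and the constant $1$ are linearly independent. The polynomial $a(z)=1-\sum a_jz^j$ has no zero in $|z|<1/\rho_0$, for a fixed $\rho_0\in(0,\rho)$. This covers the symmetric absolute value and asymmetric slope specifications.

The bounded solution of (2.1) is $\gamma_t=\gamma(X_t)$, where
$$\gamma(x)=\mu+\sum_{j\ge1}c_j^\top h(x_j),\qquad \mu=\frac{\omega}{a(1)},\qquad \sum_jc_jz^j=\frac{\sum_jb_jz^j}{a(z)}.\tag{2.2}$$
Let $\mathcal A$ be the set of these functions. The statistical model is
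$$\mathcal P_K(\Gamma)=\{\mathbf f\in\mathcal K_K:\gamma_{\mathbf f}\in\mathcal A^k\},\qquad\gamma_{\mathbf f}(x)=\Gamma(f_x).$$

Call a regular $\Gamma$ **flat** if every connected component of every level set of $\Gamma$ is convex. Every regular elicitable functional is flat.

**Proposition 2.1.** *A regular $\Gamma$ is flat if and only if $D^2\Gamma(f)[g,g]=0$ whenever $D\Gamma(f)g=0$. In that case $\Gamma$ is constant on $\mathcal D\cap\{f+\ker D\Gamma(f)\}$. For $k=1$, flatness is equivalent to convexity of the level sets.*

**Example 1 (Quantile and ES).** Fix $\tau\in(0,1)$, and let $F$ and $G$ be the primitives of $f$ and $g$ that vanish at $0$. Put $Q(f)=F^{-1}(\tau)$ and $Z(q,y)=q-(q-y)^+/\tau$. As in Rockafellar and Uryasev (2002),
$$\mathrm{ES}(f)-\int Z(q,y)f(y)\,dy=\frac1\tau\int_{Q(f)}^q\{F(y)-\tau\}\,dy\ge0.\tag{2.3}$$
The map $(f,y)\mapsto F(y)$ is $C^4$. The implicit function theorem gives (R1) for $Q$, and hence for $\mathrm{ES}=Q-\tau^{-1}\int_0^QF$. The derivatives are
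$$DQ(f)g=-\frac{G(Q)}{f(Q)},\qquad D\mathrm{ES}(f)g=-\frac1\tau\int_0^QG,\qquad D^2\mathrm{ES}(f)[g,g]=\frac{f(Q)}{\tau}\{DQ(f)g\}^2.\tag{2.4}$$
The functions $1$, $\mathbf 1\{y\le Q\}$ and $(Q-y)^+$ are linearly independent, so $(\mathrm{ES},Q)$ is regular. Its level sets are convex. By (2.4), ES alone is not flat.

**Example 2 (Moments and other quantiles).** Let $\Gamma'$ consist of finitely many distinct moments and quantiles at levels other than $\tau$. Then $\Gamma'$ is flat. Moreover $(Q,\mathrm{ES},\Gamma')$ is regular, because polynomials, steps at distinct points and a kink are linearly independent. The first two moments may be replaced by the mean and variance.

**Example 3 (Variance and a distortion measure).** The variance is regular, and $D^2\mathrm{Var}(f)[g,g]=-2(\int yg)^2$. It is not flat. The distortion measure $\int(1-F)^2$ has second derivative $2\int G^2>0$ for every $g\ne0$. No regular vector containing it is flat.

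## 3 Methodology

Throughout,
$$L=\log T,\qquad v=\sqrt{\lambda L},\qquad r_T=e^{-4v}.$$
Constants $c,C>0$ depend only on the specification of the model, and $T$ is large. Let $\mathcal G=\{\gamma_{\mathbf f}:\mathbf f\in\mathcal P_K(\Gamma)\}$. This set is bounded in the supremum norm $\|\cdot\|_\infty$.

The estimators replace unobserved presample values by zero and break ties in a fixed order. If a step cannot be carried out, they return a fixed element of $\mathcal G$.

### 3.1 Partitions and a Pilot Estimator

For $u\ge\max(1,\lambda)$, let $m=\lfloor u/\lambda\rfloor$. The partition $\Pi(u)$ of $\mathcal X$ cuts coordinate $j\le m$ into $\lceil e^{u-\lambda j}\rceil$ equal intervals. Comparison with an integral gives
$$\frac{u^2}{2\lambda}-u\le\sum_{j=1}^m(u-\lambda j)\le\frac{u^2}{2\lambda}.\tag{3.1}$$
Thus $\Pi(u)$ has $N(u)\le\exp\{u^2/(2\lambda)+Cu\}$ cells, each of diameter at most $Cue^{-u}$.

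**Proposition 3.1.** *There are constants $C$ and $p$ such that the following hold for $\gamma,\gamma'\in\mathcal A^k$.*

*(a) The function $\gamma-\gamma'$ is Lipschitz for $d$ with constant $C\|\gamma-\gamma'\|_\infty$.*

*(b) For $s\ge1$, a $\delta$-separated subset of $\mathcal A^k$ within distance $s\delta$ of $\gamma$ has at most $Cs^p$ elements.*

By (a), we can fix $\Pi_0=\Pi(u_0)$, with $u_0$ independent of $T$, so that for all $\gamma,\gamma'\in\mathcal A^k$,
$$\pm(\gamma_i-\gamma_i')\ge\tfrac12\|\gamma-\gamma'\|_\infty\ \text{ on }A,\quad\text{for some sign, some }i\text{ and some }A\in\Pi_0.\tag{3.2}$$
The same property then holds for $\mathcal A$. Let $\mathcal G_T$ be a maximal $T^{-1/2}$-separated subset of $\mathcal G$. It is finite by (b).

For $y\in[j/M,(j+1)/M)$, let $\beta_M(y)\in C^3[0,1]$ be the $\mathrm{Beta}(j+1,M-j)$ density. If $Y$ has density $f\in\mathcal F_K$, then, as shown in Section S1,
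$$\|\beta_M(y)\|\le CM^4,\qquad\|\mathbb E\beta_M(Y)-f\|\le CM^{-1/2}.\tag{3.3}$$

Set $M=\lceil e^{10v}\rceil$, $\ell=\lceil L^2\rceil$ and $n=\lfloor T/\{4(\ell^2+\ell+1)\}\rfloor$. Take the first $2n$ consecutive blocks of length $\ell^2+\ell+1$. From each block keep one point $(X^*,Y^*)$. Here $Y^*$ is the last observation, and $X^*$ is its history cut at lag $\ell$ and padded with zeros.

The pilot uses the first $n$ points. In each cell of $\Pi(1.4v)$, average $\beta_M(Y^*)$ over the points whose history lies in the cell. For $x$ in that cell, let $\hat f_x$ be the element of a fixed finite $T^{-1}$-net of $\mathcal F_K$ that is nearest to the average.

### 3.2 A Paired Second-Order Estimator

A sample of size $T$ contains about $T^2$ pairs of histories. Its closest pairs are therefore much closer than a typical history is to its nearest neighbor. Two responses with almost the same history allow the quadratic term of $\Gamma$ to be estimated almost without bias.

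**Algorithm 1.**

*Step 1.* Let $J=M^{17}$. Split the last $n$ points into $J|\Pi_0|$ groups of equal size, discarding the remainder. Assign $J$ groups to each $A\in\Pi_0$.

*Step 2.* In each group assigned to $A$, take the first pair $(X,Y),(X',Y')$ whose histories both lie in $A$ and share a cell of $\Pi(2v-C_1)$. Here $C_1$ is a large constant.

*Step 3.* With $g=\hat f_X$, $W=\beta_M(Y)-g$ and $W'=\beta_M(Y')-g$, compute
$$H=\Gamma(g)+\tfrac12D\Gamma(g)[W+W']+\tfrac12D^2\Gamma(g)[W,W'].$$

*Step 4.* Return the $\gamma\in\mathcal G_T$ that minimizes
$$\max_{A\in\Pi_0}\Big|\frac1J\sum_{\text{pairs of }A}\Big\{H-\frac{\gamma(X)+\gamma(X')}2\Big\}\Big|.\tag{3.4}$$

### 3.3 Root-$T$ Estimators

These estimators move the pilot onto a prescribed level set. There is $r_0>0$ such that, for each $g\in\mathcal F_K$, a $C^1$ map $\Xi_g(f,a)\in\mathcal D$ is defined for $\|f-g\|<r_0$ and $|a-\Gamma(g)|<r_0$. It satisfies
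$$\Gamma\{\Xi_g(f,a)\}=a,\qquad\Xi_g(f,a)=f\ \text{ if }a=\Gamma(f),\qquad\|D\Xi_g\|\le C.\tag{3.5}$$
The construction is in Section S1. Put
$$\hat{\mathcal G}=\{\gamma\in\mathcal G_T:\sup_x|\gamma(x)-\Gamma(\hat f_x)|\le1/L\},\qquad g_t(\gamma)=\Xi_{\hat f_{X_t}}\{\hat f_{X_t},\gamma(X_t)\}.$$
For a sequence $\xi_t$ and $A\in\Pi_0$, write
$$\langle\xi_t\rangle_A=\frac1T\sum_{T/2<t\le T}\mathbf 1\{X_t\in A\}\,\xi_t.$$

For a flat $\Gamma$ we use
$$\hat\gamma\in\operatorname*{argmin}_{\gamma\in\hat{\mathcal G}}\max_{A\in\Pi_0}|\langle V_t(\gamma)\rangle_A|,\qquad V_t(\gamma)=D\Gamma\{g_t(\gamma)\}[\beta_T(Y_t)-g_t(\gamma)].\tag{3.6}$$
When $\Gamma_1=\mathrm{ES}$ and only this component is of interest, we let $e$ range over the first components of $\mathcal G_T$ and use
$$\hat e\in\operatorname*{argmin}_e\max_{A\in\Pi_0}|\hat m_A-\langle e(X_t)\rangle_A|,\qquad\hat m_A=\max_{\gamma\in\hat{\mathcal G}}\big\langle Z\big(Q\{g_t(\gamma)\},Y_t\big)\big\rangle_A.\tag{3.7}$$

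## 4 Theoretical Results

Define the minimax risk
$$\mathcal R_T(\Gamma)=\inf_{\hat\gamma}\sup_{\mathbf f\in\mathcal P_K(\Gamma)}\mathbb E_{\mathbf f}\|\hat\gamma-\gamma_{\mathbf f}\|_\infty,$$
where the infimum is over all estimators. Let $\mathcal R_{T,i}(\Gamma)$ be the minimax risk for component $i$ in the same model.

### 4.1 The Dichotomy

**Theorem 1.** *Let $\Gamma$ be regular. There is $K_0$ such that the following hold for every fixed $K\ge K_0$ and all large $T$.*

*(i) If $\Gamma$ is flat, then $cT^{-1/2}\le\mathcal R_T(\Gamma)\le CT^{-1/2}$. The estimator (3.6) attains the upper bound.*

*(ii) If $\Gamma$ is not flat, then*
$$\frac{c}{(\log T)^2}\,e^{-4\sqrt{\lambda\log T}}\le\mathcal R_T(\Gamma)\le C(\log T)\,e^{-4\sqrt{\lambda\log T}}.$$
*Algorithm 1 attains the upper bound. The lower bound holds for $\mathcal R_{T,i}(\Gamma)$ whenever $D^2\Gamma_i(f)[g,g]\ne0$ for some $f$ and some $g\in\ker D\Gamma(f)$.*

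The exponent in (ii) depends on the memory $\lambda$ alone. It does not depend on the functional, its dimension, the orders of the recursion or $K$.

Autoregressions for the mean, for a quantile and for $(\mathrm{ES},Q)$ fall under (i). An ES autoregression without a quantile model falls under (ii), and so does a GARCH variance recursion without a mean model. For the distortion measure of Example 3, no regular finite extension of the model gives a polynomial rate.

**Remark 4.1.** The proof of Proposition 3.1 bounds the errors in $\mu$ and in the $c_j$ of (2.2) by a multiple of the supremum error. In a first-order recursion, $c_1=b_1$ and $c_2=a_1b_1$. The upper bounds therefore apply to $(\omega,a_1,b_1)$ when $b_1$ is bounded away from zero.

### 4.2 Auxiliary Models for Expected Shortfall

Say that $\Gamma$ **locally determines the quantile** if $\ker D\Gamma(f)\subseteq\ker DQ(f)$ for all $f\in\mathcal D$. Equivalently, $Q$ is constant along every $C^1$ path in a level set of $\Gamma$.

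**Theorem 2.** *Let $\Gamma=(\mathrm{ES},\Gamma_2,\dots,\Gamma_k)$ be regular, and fix a sufficiently large $K$. For all large $T$:*

*(i) If $\Gamma$ locally determines the quantile, then $cT^{-1/2}\le\mathcal R_{T,1}(\Gamma)\le CT^{-1/2}$.*

*(ii) Otherwise, $cL^{-2}r_T\le\mathcal R_{T,1}(\Gamma)\le CLr_T$.*

The auxiliary functionals need not be elicitable, and $\Gamma$ need not be flat in (i). By Example 2, correct recursions for finitely many moments and for quantiles at finitely many other levels leave ES in case (ii).

### 4.3 Consequences for Inference and Two-Step Estimation

The lower bounds above are proved with processes for which $\gamma_{\mathbf f}$ is constant. For ES with the usual auxiliary functionals, they also hold around processes with arbitrary dynamics.

**Theorem 3.** *Let $\Gamma'$ be flat or absent, and suppose that $(Q,\mathrm{ES},\Gamma')$ is regular. Let $1\le K'<K$. There is $c>0$ such that the following holds with $\Delta_T=cL^{-2}r_T$. For every $\mathbf f\in\mathcal K_{K'}$ and all large $T$, there is a random kernel $\tilde{\mathbf f}\in\mathcal K_K$ with*
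$$\mathrm{ES}(\tilde f_x)=\mathrm{ES}(f_x)+\Delta_T,\qquad\Gamma'(\tilde f_x)=\Gamma'(f_x)\qquad\text{for all }x,$$
*such that the total variation distance $\mathrm{TV}(\mathbb EP_{\tilde{\mathbf f}},P_{\mathbf f})$ tends to zero.*

Suppose that a forecaster reports $\Gamma'$ correctly and reports the ES function $\mathrm{ES}(f_x)+\Delta_T$, which understates the risk every day. Any test of these reports with level $\alpha$ over $\mathcal K_K$ has power at most $\alpha+o(1)$ at $\mathbf f$.

If $\mathbf f\in\mathcal P_{K'}(\mathrm{ES},\Gamma')$, then $\tilde{\mathbf f}$ satisfies the same recursions except for the ES intercept. Consider an interval for $\mathrm{ES}(f_x)$, at a fixed $x$, with coverage $1-\alpha$ over $\mathcal P_K(\mathrm{ES},\Gamma')$. Under $P_{\mathbf f}$ it contains both values, and so has length at least $\Delta_T$, with probability at least $1-2\alpha-o(1)$. This remains true if the quantile of $\mathbf f$ happens to follow a linear recursion.

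**Proposition 4.1.** *Fix a sufficiently large $K$. For $t\le T$, let $\hat q_t\in[0,1]$ be any measurable function of $Y_1,\dots,Y_{t-1}$. For all large $T$ there is $\mathbf f\in\mathcal P_K(\mathrm{ES})$ with constant ES equal to $e$ such that*
$$\mathbb E_{\mathbf f}\Big\{\frac1T\sum_{t=1}^TZ(\hat q_t,Y_t)\Big\}\le e-cL^{-2}e^{-2\sqrt2\,\sqrt{\lambda\log T}}.$$

The average on the left is the two-step estimator of a constant ES. Since $2\sqrt2<4$, no predictable first stage makes it rate optimal.

## 5 Discussion

Within the class studied here, the geometry of the level sets separates the parametric rate from a single subpolynomial rate. For ES, the quantile equation supplies information that moments and other quantiles cannot replace.

The results have limits. Returns are bounded, and dependence on the past is measured in a Lipschitz sense, which is the smoothness of recursions in $|Y_t|$ and $Y_t^\pm$. Smoother or more structured dependence may allow faster rates. The estimators use $K$ and $\rho$, and they are designed to establish rates rather than for practical sample sizes. A factor $(\log T)^3$ remains between the bounds in Theorem 1(ii).

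## Supplementary Material

### S1 Preliminaries

Let $P^x_{\mathbf f}$ be the law of the process started from $X_1=x$. We write $\mathbb E_t$ for expectation given the observations before time $t$. The first lemma is a classical coupling argument for chains with complete connections (Doeblin and Fortet, 1937).

**Lemma S1.** *The following hold uniformly in $\mathbf f\in\mathcal K_K$, in $x,x'$ and in the finite time horizon.*

*(a) $|\log(dP^x_{\mathbf f}/dP^{x'}_{\mathbf f})|\le K^2d(x,x')/(1-\rho)$.*

*(b) For every integer $\ell\ge1$, the laws of $(Y_t)_{t>\ell^2}$ under $P^x_{\mathbf f}$ and $P^{x'}_{\mathbf f}$ are within $Ce^{-c\ell}$ in total variation.*

*There is a unique stationary process, and $dP_{\mathbf f}/dP^0_{\mathbf f}\le C$.*

*Proof.* After $t-1$ common observations, the two histories are at distance $\rho^{t-1}d(x,x')$. The log densities of $Y_t$ differ by at most $K^2$ times this distance. Summing over $t$ gives (a).

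For (b), couple successive blocks of length $\ell$ maximally. By (a), each pair of blocks coincides with conditional probability at least $c$. Except with probability $(1-c)^\ell$, this happens within $\ell$ attempts. The histories are then within $C\rho^\ell$ of each other. By (a), the remaining observations can be coupled to agree except with probability $C\rho^\ell$.

The chain $X_t$ is Feller on the compact space $\mathcal X$, so it has an invariant law. Uniqueness follows from (b). The last bound follows from (a), because $P_{\mathbf f}$ is a mixture of the $P^x_{\mathbf f}$. ∎

It therefore suffices to prove upper bounds under $P^0_{\mathbf f}$, where the zero-padded histories are the true ones.

**Construction of (3.5).** By compactness, $\mathcal F_K$ has a uniform neighborhood in $\mathcal D$ on which three things hold. The derivatives of $\Gamma$ are bounded, (R3) holds with one constant, and $D\Gamma(f)$ has a right inverse $R_f$ with $\|R_f\|\le C$.

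For small $r_0$, the map $z\mapsto z-\Gamma(f+R_gz)+a$ is then a $\frac12$-contraction of a fixed small ball around $0\in\mathbb R^k$. Put $\Xi_g(f,a)=f+R_gz$, where $z$ is the fixed point. Uniqueness of the fixed point and the implicit function theorem give (3.5).

**Proof of Proposition 2.1.** Let $g\in\ker D\Gamma(f)$, and let $R$ be a right inverse of $D\Gamma(f)$. The implicit function theorem gives a curve
$$\psi(s)=f+sg+Rz(s),\qquad\Gamma\{\psi(s)\}=\Gamma(f),\qquad z(0)=z'(0)=0,\quad z''(0)=-D^2\Gamma(f)[g,g].\tag{S.1}$$
The midpoint of $\psi(s)$ and $\psi(-s)$ is $f+s^2Rz''(0)/2+o(s^2)$. If $\Gamma$ is flat, this point lies in the same level set, so $z''(0)=0$.

Conversely, assume the condition on $D^2\Gamma$. By polarization, $D^2\Gamma(f)$ vanishes on pairs of vectors in $\ker D\Gamma(f)$. Any $g\in\mathbb B$ is the sum of a vector in this kernel and $R_fD\Gamma(f)g$. Hence, locally uniformly in $f$,
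$$|D^2\Gamma(f)[g,g]|\le C\|g\|\,|D\Gamma(f)g|.$$
Along a segment in $\mathcal D$, the function $\chi(s)=D\Gamma(f+sg)g$ thus satisfies $|\chi'|\le C\|g\||\chi|$. Gronwall's inequality and integration over $s\in[0,1]$ give
$$|\Gamma(f+g)-\Gamma(f)-D\Gamma(f)g|\le(e^{C\|g\|}-1)\,|D\Gamma(f)g|.\tag{S.2}$$
The constant may depend on the segment. It is uniform near any fixed point and near $\mathcal F_K$.

By (S.2), $\Gamma$ is constant on the convex set $\mathcal C=\mathcal D\cap\{f+\ker D\Gamma(f)\}$. At each point of $\mathcal C$, the kernel of $D\Gamma$ contains $\ker D\Gamma(f)$, and so equals it by (R2). Applying (S.2) with small $g$ shows that the level set coincides with $\mathcal C$ near each point of $\mathcal C$. Thus $\mathcal C$ is open and closed in the level set, and it is the component of $f$.

Finally, let $k=1$ and $\Gamma(f+g)=\Gamma(f)$. By Rolle's theorem $\chi$ has a zero, and by Gronwall's inequality $\chi\equiv0$. The whole segment lies in the level set. ∎

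**Proof of Proposition 3.1.** It suffices to treat $k=1$. The difference $\Delta=\gamma-\gamma'$ has the form $\mu+\sum c_j^\top h(x_j)$, with $\sum c_jz^j=b(z)/\bar a(z)$. Here $\bar a$ is the product of the two autoregressive polynomials, and $b$ has degree at most $l_1+l_2$.

By linear independence, the oscillation of $c_j^\top h$ is at least $c|c_j|$. The coordinates of $x$ vary freely, so $\sum|c_j|\le C\|\Delta\|_\infty$. The coefficients of $\bar a$ are bounded. Hence $\mu$ and the coefficients of $b$ are also bounded by $C\|\Delta\|_\infty$.

On $|z|\le1/\rho$ we have $|\bar a(z)|\ge(1-\rho_0/\rho)^{2l_1}$. Cauchy's estimate gives $|c_j|\le C\|\Delta\|_\infty\rho^j$, which proves (a).

The same estimate shows that $(\mu,b,\bar a)\mapsto\Delta$ is Lipschitz on bounded sets of admissible coefficients. The functions $\Delta/(s\delta)$ with $\|\Delta\|_\infty\le s\delta$ therefore lie in the Lipschitz image of a fixed bounded subset of a Euclidean space. A volume bound at separation $1/s$ proves (b). ∎

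**Proof of (3.3).** Let $B_{j,M}$ be the Bernstein basis polynomials, so that $\beta_M(y)=MB_{j,M-1}$. The first bound follows from $B'_{j,M}=M(B_{j-1,M-1}-B_{j,M-1})$.

The function $\mathbb E\beta_M(Y)$ is the derivative of the Bernstein polynomial of $F$ of degree $M$. By the mean value theorem for finite differences, its derivative of order $i\le3$ is
$$\{1+O(1/M)\}\sum_jf^{(i)}(\xi_j)B_{j,M-i-1},\qquad|\xi_j-j/M|\le4/M.$$
Each $f^{(i)}$ is $K$-Lipschitz, so the variance formula for the binomial distribution gives the second bound. ∎

### S2 Upper Bounds

Fix $\mathbf f\in\mathcal P_K(\Gamma)$ and write $\gamma^*=\gamma_{\mathbf f}$. Let $\gamma^\circ\in\mathcal G_T$ be within $T^{-1/2}$ of $\gamma^*$. All bounds below are uniform in $\mathbf f$. The loss is bounded, so events of probability $O(1/T)$ can be discarded.

**Reduction to independent points.** Condition on the blocks that precede a given block. By Lemma S1(b), its last $\ell+1$ observations are within $Ce^{-c\ell}$ of their stationary law. Under that law, the density of $Y^*$ given $X^*$ is within $C\rho^\ell$ of $f_{X^*}$.

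At a total variation cost of $CTe^{-c\ell}=o(1/T)$, we may thus treat the $2n$ points as i.i.d., with $Y^*\mid X^*\sim f_{X^*}$. All conditional densities are at least $1/K$, so
$$\mathbb P(X^*\in A)\ge K^{-m}/N(u)\qquad\text{for }A\in\Pi(u),\ m\le\ell.\tag{S.3}$$

**The pilot.** We have $N(1.4v)\le T^{0.98+o(1)}$ and $n\ge cT/L^4$. By (S.3) and Chernoff's inequality, every cell receives at least $T^{0.01}$ points, except with probability $o(1/T)$.

Condition on the histories. By Hoeffding's inequality, the $M$ bin frequencies of $Y^*$ in every cell are within $T^{-0.004}$ of their means, again except with probability $o(1/T)$. By (3.3), each cell average is then within
$$C\big(M^5T^{-0.004}+M^{-1/2}+ve^{-1.4v}\big)$$
of $f_x$, for all $x$ in the cell. Projection on the net at most doubles this error and adds $1/T$. Since $M=T^{o(1)}$, the event
$$\mathcal E=\Big\{\sup_x\|\hat f_x-f_x\|\le e^{-1.35v}\Big\}$$
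has probability $1-o(1/T)$. It depends only on the first $n$ points.

**Upper bound in Theorems 1(ii) and 2(ii).** We first show that the pairs exist. By (S.3) and Chernoff's inequality, except with probability $o(1/T)$, every group has at least $n'=\lceil Te^{-171v}\rceil$ histories in its assigned cell. For a large enough $C_1$,
$$N:=N(2v-C_1)\le T^2\exp\{-2C_1v/\lambda+C_1^2/(2\lambda)+Cv\}\le T^2e^{-343v}.$$
By Maclaurin's inequality, the chance that $n'$ i.i.d. points occupy distinct cells is largest when the cells are equally likely. It is therefore at most
$$\exp\{-n'(n'-1)/(2N)\}\le\exp(-e^v/4).$$
A union bound shows that Step 2 succeeds except with probability $o(1/T)$.

Now condition on the pilot, on $\mathcal E$ and on all the histories. The selected responses are independent, because the selection uses histories only.

For one pair, put $a=f_X-g$ and $a'=f_{X'}-g$. Then $\|a-a'\|\le Cve^{-2v}$ and $\|a\|+\|a'\|\le Ce^{-1.35v}$. By independence and (3.3),
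$$\mathbb EH=\Gamma(g)+\tfrac12D\Gamma(g)[a+a']+\tfrac12D^2\Gamma(g)[a,a']+O(e^{-5v}).$$
Expand $\Gamma(g+a)$ and $\Gamma(g+a')$ to second order and subtract their average. This gives
$$\mathbb EH-\frac{\gamma^*(X)+\gamma^*(X')}2=-\tfrac14D^2\Gamma(g)[a-a',a-a']+O(e^{-4.05v})=O(v^2e^{-4v}).$$

Also $|H|\le CM^8$. An average of $J$ independent terms thus has standard deviation at most $CM^8J^{-1/2}\le Ce^{-5v}$. The value $\eta$ of (3.4) at $\gamma^*$ therefore satisfies $\mathbb E\eta\le CLr_T$.

The criterion at $\hat\gamma$ is at most its value at $\gamma^\circ$, and hence at most $\eta+T^{-1/2}$. By (3.2), $\frac12\|\hat\gamma-\gamma^*\|_\infty\le2\eta+T^{-1/2}$. ∎

For the next two proofs, condition on the first half of the data and assume $\mathcal E$. Then $\gamma^\circ\in\hat{\mathcal G}$. By (3.5), $\|g_t(\gamma)-f_{X_t}\|\le C/L$ for all $\gamma\in\hat{\mathcal G}$.

Every block of $\lfloor u_0/\lambda\rfloor$ observations leads into a given $A\in\Pi_0$ with conditional probability at least $c$. By Azuma's inequality, except with probability $Ce^{-cT}$,
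$$\min_{A\in\Pi_0}\langle1\rangle_A\ge c.\tag{S.4}$$

**Upper bound in Theorem 1(i).** By (R3), $|V_t(\gamma)|\le C$. Write $\delta=\|\gamma-\gamma^*\|_\infty$. Apply (3.3) with $M=T$, and (S.2) at the point $g_t(\gamma)$. This gives
$$\mathbb E_tV_t(\gamma)=\gamma^*(X_t)-\gamma(X_t)+O(\delta/L+T^{-1/2}).$$
Flatness is what makes the pilot error enter only as a multiple of $\delta$.

Let $\eta(\gamma)=\max_A|\langle V_t(\gamma)-\mathbb E_tV_t(\gamma)\rangle_A|$. Azuma's inequality gives $\mathbb P\{\eta(\gamma)\ge s\}\le Ce^{-cTs^2}$.

On (S.4), property (3.2) shows that the criterion in (3.6) is at least $c\delta-CT^{-1/2}-\eta(\gamma)$ at $\gamma$. At $\gamma^\circ$ it is at most $CT^{-1/2}+\eta(\gamma^\circ)$. If $\sqrt T\delta$ exceeds a large constant, $\gamma$ can therefore be selected only when $\eta(\gamma)+\eta(\gamma^\circ)\ge c\delta/2$. This has probability at most $Ce^{-cT\delta^2}$.

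Group the candidates by the integer part $j$ of $\sqrt T\delta$, and apply Proposition 3.1(b):
$$\mathbb E\|\hat\gamma-\gamma^*\|_\infty\le CT^{-1/2}\Big\{1+\sum_{j\ge1}(j+1)^{p+1}e^{-cj^2}\Big\}\le CT^{-1/2}.\qquad∎$$

**Upper bound in Theorem 2(i).** Write $e^*=\gamma_1^*$ and $Z_t(\gamma)=Z(Q\{g_t(\gamma)\},Y_t)$. The path
$$s\mapsto\Xi_{\hat f_{X_t}}\{(1-s)\hat f_{X_t}+sf_{X_t},\ \gamma^*(X_t)\}$$
lies in a level set of $\Gamma$ and joins $g_t(\gamma^*)$ to $f_{X_t}$. Hence $Q\{g_t(\gamma^*)\}=Q(f_{X_t})$.

By (2.3), $\mathbb E_tZ_t(\gamma)\le e^*(X_t)$, with equality at $\gamma^*$. By (3.5), $|Z_t(\gamma)-Z_t(\gamma')|\le C\|\gamma-\gamma'\|_\infty$. Since $\gamma^\circ\in\hat{\mathcal G}$,
$$\Big|\max_{\gamma\in\hat{\mathcal G}}\langle\mathbb E_tZ_t(\gamma)\rangle_A-\langle e^*(X_t)\rangle_A\Big|\le CT^{-1/2}.$$

Let $\xi(\gamma)=\sqrt T\langle Z_t(\gamma)-\mathbb E_tZ_t(\gamma)\rangle_A$. By Azuma's inequality, it has sub-Gaussian increments for the metric $C\|\cdot\|_\infty$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives
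$$\mathbb E\max_{\gamma\in\hat{\mathcal G}}|\xi(\gamma)|\le\mathbb E|\xi(\gamma^\circ)|+C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon,$$
where $\mathcal N$ is the packing number of $\hat{\mathcal G}$. The right side is bounded, by Proposition 3.1(b).

Thus $\eta=\max_A|\hat m_A-\langle e^*(X_t)\rangle_A|$ has mean at most $CT^{-1/2}$. On (S.4), property (3.2) gives $c\|\hat e-e^*\|_\infty\le2\eta+T^{-1/2}$. ∎

### S3 Lower Bounds

We use Le Cam's two-point bound. Suppose that the target is fixed under each of two priors, and that the two values differ by $\Delta$. Then the minimax risk is at least $\Delta(1-\mathrm{TV})/2$, where TV is the distance between the two mixtures.

**Lower bound in Theorems 1(i) and 2(i).** Take $K\ge2$ and a polynomial $g\in\mathbb B$ with $D\Gamma_1(1)g\ne0$. The i.i.d. laws with densities $1$ and $1+cT^{-1/2}g$ belong to the model. Their first components differ by order $T^{-1/2}$. Their Kullback–Leibler divergence is at most $c^2\int g^2$, so $\mathrm{TV}\le1/2$ for small $c$. ∎

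The remaining bounds need a Lipschitz random function that has the same law at every history and short-range dependence. Its Lipschitz constant must lose only a polynomial factor in the number of lags. We use shifted grids, a device from computational geometry (Chan, 1998), together with random phases.

Fix a large $u$, and let $m=\lfloor u/\lambda\rfloor$ and $w_j=e^{\lambda j-u}$. For $i=0,\dots,m$, grid $i$ cuts coordinate $j\le m$ at the points $w_j\{\mathbb Z+i/(m+1)\}$. Let $A_i(x)$ be the cell of grid $i$ that contains $x$, and put
$$\phi_i(x)=\min\Big\{1,\ 2(m+1)\min_{j\le m}\operatorname{dist}\Big(\frac{x_j}{w_j}-\frac i{m+1},\mathbb Z\Big)\Big\}.$$
Let $U$ and all the $U_{i,A}$ be independent and uniform on $[0,2\pi]$. Define
$$S(x)=\cos\Big\{\sum_{i=0}^m\phi_i(x)\,U_{i,A_i(x)}\Big\}.$$
Two histories *collide* if they share a cell in some grid.

**Lemma S2.**

*(a) Each $S(x)$ has the law of $\cos U$. The values of $S$ at histories with no collision among them are independent.*

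*(b) Every realization of $S$ is Lipschitz for $d$ with constant $Cu^2e^u$.*

*(c) Let $\mathbf f\in\mathcal K_K$ and $1\le s<t$. Under $P^0_{\mathbf f}$, the probability that $X_s$ and $X_t$ collide is at most $Ce^{-u}$. If $t>m$, it is at most $\exp\{-u^2/(2\lambda)+Cu\}$.*

*Proof.* (a) For each coordinate, at most one grid makes the distance in the definition of $\phi_i$ smaller than $1/\{2(m+1)\}$. There are $m$ coordinates and $m+1$ grids, so some $\phi_i(x)$ equals $1$. The total phase is then uniform modulo $2\pi$. Histories that do not collide use disjoint sets of phases.

(b) Put $D=\max_{j\le m}|x_j-x_j'|/w_j$, so that $D\le e^ud(x,x')$. If $A_i(x)=A_i(x')$, then $|\phi_i(x)-\phi_i(x')|\le2(m+1)D$. Otherwise a cut separates the two points, and both values of $\phi_i$ are at most $2(m+1)D$. In either case, term $i$ of the phase changes by at most $4\pi(m+1)D$. Sum over $i$.

(c) A collision requires $|Y_{t-j}-Y_{s-j}|\le w_j$ for all $j\le m$. For $j<t$, the value $Y_{s-j}$ is known before $Y_{t-j}$ is drawn. The $j$th event then has conditional probability at most $2Kw_j$. Taking $j=1$ gives the first bound. Multiplying over $j=m,\dots,1$ and using (3.1) gives the second. ∎

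Put $\delta_T=e^{-2v}/L$.

**Lemma S3.** *Let $u=2v+C_2$ with $C_2$ large, so that $\operatorname{Lip}(S)\le C/\delta_T$. Let $\mathbf f\in\mathcal K_K$. Let $f_{x,s}$, $|s|\le1$, be densities that are continuous in $(x,s)$ and satisfy $\mathbb Ef_{x,\cos U}=f_x$. Suppose that the kernel $\tilde f_x=f_{x,S(x)}$ belongs to $\mathcal K_K$ for every realization of $S$. Then $\mathrm{TV}(\mathbb EP_{\tilde{\mathbf f}},P_{\mathbf f})\to0$, uniformly over all such choices.*

*Proof.* Start from $X_1=0$ and run for $2T$ steps. Fix a path $y_1,\dots,y_{2T}$, with histories $x_t$, on which there is no collision. By Lemma S2(a),
$$\mathbb E\prod_tf_{x_t,S(x_t)}(y_t)=\prod_tf_{x_t}(y_t).$$
So the densities of $\mathbb EP^0_{\tilde{\mathbf f}}$ and $P^0_{\mathbf f}$ agree on such paths. Their total variation distance is at most the $P^0_{\mathbf f}$-probability of a collision. By Lemma S2(c), this is at most
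$$Cm^2e^{-u}+4T^2\exp\{-2L-2C_2v/\lambda+Cu\},$$
which tends to zero when $C_2$ is large.

Now keep only the last $T$ observations. By Lemma S1(b), their law is within $Ce^{-c\sqrt T}$ of the stationary law, uniformly over $\mathcal K_K$. ∎

**Lower bound in Theorems 1(ii) and 2(ii).** There are $f\in\mathcal D$, $g\in\ker D\Gamma(f)$ and $i$ with $D^2\Gamma_i(f)[g,g]\ne0$. In Theorem 1 this follows from Proposition 2.1. In Theorem 2 it follows from (2.4), with $i=1$.

We may assume that $f$, $g$ and the range of the right inverse $R$ consist of polynomials. To see this, approximate all three by polynomials in $C^3$. Then replace $R$ by $R\{D\Gamma(f)R\}^{-1}$, and replace $g$ by $g-RD\Gamma(f)g$. The second derivative remains nonzero by continuity.

Choose $K_0>\max(2,\|f\|_+,1/\min f)$, and let $\psi$ be the curve (S.1). Put
$$\delta=c\delta_T,\qquad\tilde f_x=\psi\{\delta S(x)\},\qquad\bar f=\mathbb E\psi(\delta\cos U).$$
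For small $c$ and large $T$, we have $\tilde{\mathbf f}\in\mathcal K_K$ and $\bar f\in\mathcal F_K$. The functional $\Gamma$ is constant along $\tilde{\mathbf f}$, and also along the i.i.d. kernel $\bar f$. Both kernels therefore belong to $\mathcal P_K(\Gamma)$.

Since $\mathbb E\cos U=0$ and $\mathbb E\cos^2U=1/2$, we have $\bar f=f+\delta^2Rz''(0)/4+o(\delta^2)$. Hence
$$\Gamma_i(\bar f)-\Gamma_i(\tilde f_x)=-\tfrac14\delta^2D^2\Gamma_i(f)[g,g]+o(\delta^2).$$
Lemma S3 and Le Cam's bound give $\mathcal R_{T,i}(\Gamma)\ge c\delta_T^2=cL^{-2}r_T$. ∎

**Proof of Theorem 3.** Write $\bar\Gamma=(Q,\mathrm{ES},\Gamma')$. By (R2), density of polynomials and compactness, there is a finite-dimensional space of polynomials $\mathbb V\subset\mathbb B$ on which $D\bar\Gamma(f)$ is onto for all $f$ near $\mathcal F_K$. Fix an inner product on $\mathbb V$. The minimum-norm solutions in $\mathbb V$ of
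$$D\bar\Gamma(f)g_f=(1,0,0),\qquad D\bar\Gamma(f)r_f=(0,1,0)$$
are $C^3$ functions of $f$. By Proposition 2.1, moving from $f$ in the span of $g_f$ and $r_f$ leaves $\Gamma'$ unchanged.

By the implicit function theorem and compactness, there is a $C^3$ function $z(w,\Delta,f)$, defined for small $(w,\Delta)$ and for $f$ near $\mathcal F_K$, such that
$$\mathrm{ES}(f+wg_f+zr_f)=\mathrm{ES}(f)+\Delta.$$
At $w=\Delta=0$, equation (2.4) gives
$$z=\partial_wz=0,\qquad\partial_\Delta z=1,\qquad\partial_w^2z=-\kappa(f),\quad\text{where }\kappa(f)=f\{Q(f)\}/\tau>0.$$

We choose the amplitude of $w$ so that the perturbation has mean zero. Let $\Phi(\alpha,\delta,f)=\delta^{-2}\mathbb Ez(\delta\alpha\cos U,\delta^2,f)$. Taylor's formula gives
$$\Phi=\mathbb E\int_0^1\big\{\partial_\Delta z(\delta\alpha\cos U,t\delta^2,f)+\alpha^2\cos^2U\,(1-t)\,\partial_w^2z(t\delta\alpha\cos U,0,f)\big\}\,dt.$$
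So $\Phi$ extends to a $C^1$ function across $\delta=0$, where it equals $1-\alpha^2\kappa(f)/4$. A second use of the implicit function theorem gives a $C^1$ root $\alpha(\delta,f)$ with $\alpha(0,f)=2\kappa(f)^{-1/2}$. By compactness it is defined for all small $\delta$ and all $f$ near $\mathcal F_K$. With this $\alpha$, set
$$\pi(\delta,s,f)=\delta\alpha s\,g_f+z(\delta\alpha s,\delta^2,f)\,r_f\in\mathbb V.$$
Then $\mathbb E\pi(\delta,\cos U,f)=0$. For every $|s|\le1$, adding $\pi$ to $f$ raises ES by exactly $\delta^2$ and preserves $\Gamma'$.

The map $\pi$ is $C^1$ and vanishes at $\delta=0$. Hence, uniformly in $|s|\le1$ and $f\in\mathcal F_K$, as $\delta\to0$,
$$\|\pi\|_+\to0,\qquad\|D_f\pi\|\to0,\qquad\|\partial_s\pi\|\le C\delta.$$

Take $\delta=c\delta_T$ and $f_{x,s}=f_x+\pi(\delta,s,f_x)$. Since $K'<K$, these densities lie in $\mathcal F_K$ for large $T$. The kernel $\tilde f_x=f_{x,S(x)}$ has Lipschitz constant at most $K'\{1+o(1)\}+Cc$, which is below $K$ for small $c$. Lemma S3 completes the proof, with $\Delta_T=\delta^2$. ∎

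**Proof of Proposition 4.1.** Use the curve $\psi$ from the proof of Theorem 2(ii), with $\Gamma=\mathrm{ES}$. It satisfies $DQ(f)g\ne0$. Now take $u=\sqrt2\,v+C_2$ and $\delta=ce^{-\sqrt2v}/L$. For small $c$, the kernel $\tilde f_x=\psi\{\delta S(x)\}$ lies in $\mathcal P_K(\mathrm{ES})$ and has constant ES $e=\mathrm{ES}(f)$.

Draw $S$, run the process from $0$ for $2T$ steps, and apply the estimator to the last $T$ observations. By Lemma S1(b), this changes its expectation by at most $Ce^{-c\sqrt T}$.

Fix $t>T$. By Lemma S2(c), with $C_2$ large, $X_t$ collides with an earlier history with probability $o(1)$. The likelihood of $Y_1,\dots,Y_{t-1}$ involves only the phases attached to $X_1,\dots,X_{t-1}$. So, when $X_t$ has no such collision, $S(X_t)$ has the law of $\cos U$ given these observations.

Since $Q\{\psi(\delta s)\}=Q(f)+\delta s\,DQ(f)g+O(\delta^2)$, any predictor $\hat q$ based on $Y_1,\dots,Y_{t-1}$ satisfies
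$$\mathbb E\{\hat q-Q(\tilde f_{X_t})\}^2\ge c\delta^2.$$
On $\mathcal F_K$, the gap in (2.3) is at least $(q-Q)^2/(2\tau K)$. Hence $\mathbb EZ(\hat q,Y_t)\le e-c\delta^2$. Average over $t$, and choose a realization of $S$ for which the expected average is at most its mean over $S$. ∎
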